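# Necessary and sufficient conditions for adaptation in linear inverse problems with non-Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which oracle inequalities can hold in a linear inverse problem observed on a fixed design with independent non-Gaussian errors. Take any operator, any design, any ordered regularization method and any penalty dominating the variance. For tails ranging from Gaussian to stretched exponential, the best constant achievable by any estimator is given by an explicit two-point formula, up to factors depending only on the tail. For spectral cut-off, with tails as heavy as polynomial, a penalty is attainable on every design if and only if it satisfies a Kraft inequality written with the tail of the noise. In particular, ill-posedness of degree $p$ requires exactly $4p+4$ moments.

**Introduction**

An element $x_0$ of a Hilbert space $X$ is to be reconstructed from the data

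$$y(t_i)=Tx_0(t_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The linear operator $T$ is known, the design $(t_i)$ is fixed, and the errors are independent and centered. A regularization method supplies linear estimators $R_k\mathbf y$, where $\mathbf y=(y(t_i))_i$, and the best index $k$ depends on $x_0$. One therefore seeks a single estimator such that, for every $x_0$,

$$\mathbb E\|\hat x-x_0\|^2\le C\min_k\big\{\|x_0-\mathbb ER_k\mathbf y\|^2+\mathrm{pen}(k)\big\}, \tag{2}$$

with a penalty as close as possible to the variance of $R_k\mathbf y$.

For Gaussian errors much is known. The variance itself is an attainable penalty in mildly ill-posed problems [7, 8]. Severely ill-posed problems require a logarithmic correction [12, 22], and penalties suited to general spectra are constructed in [6, 13, 19]. For linear functionals, both the minimax risk and the price of adaptation are governed by pairs of signals [3, 4, 9]. Pairwise tests of convex hypotheses give adaptive estimators in Gaussian, Poisson and discrete models [17].

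For other errors, the results we know of give sufficient conditions. Baraud [2] treats direct regression under moment assumptions. Convergence rates for regularization under heavy tails are obtained in [16, 21]. Regression with a Hölder signal on a regular grid can be reduced to the Gaussian case [5, 15].

Loubes and Ludeña [20] posed problem (2) for model (1) with subexponential errors. They proposed a penalty built from the trace and the spectral radius of $R_k^*R_k$. Its weights must satisfy a Kraft inequality in which $e^{-\sqrt u}$ replaces the Gaussian $e^{-u}$. This raises the question of whether such a loss is real, and of how it depends on the tail and on the design. We take this question from [20] but do not use the oracle inequality stated there, whose contrast vanishes identically for projection estimators.

We answer the question with lower bounds that hold for all estimators. Theorem 2.1 identifies the best constant in (2), for each operator and design, when the tails are at most stretched exponential. The main difficulty is that heavy tails make the natural distance between signals non-convex, so that linear tests do not suffice. Theorem 3.2 characterizes the penalties attainable on all designs, including for polynomial tails. It follows that the square root in [20] is necessary in general. It disappears when the singular vectors are spread over enough design points.

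The paper has four sections. Section 1 sets out the assumptions. Section 2 proves the two-point formula. Section 3 treats spectral regularization, and Section 4 contains the probabilistic lemmas.

## 1. Model and assumptions

Put $Ax=(Tx(t_i))_{i\le n}$, so that $\mathbf y=Ax_0+\varepsilon$. We assume only that $X$ is separable and that $A:X\to\mathbb R^n$ is bounded. The noise level is absorbed in $A$. Estimators may be randomized, which changes nothing since the loss is convex.

**TF tail function**

The function $\phi$ is even and nondecreasing on $[0,\infty)$, with $\phi(u)=u^2$ on $[0,1]$. The ratio $\phi(u)/u^2$ is nonincreasing on $(0,\infty)$, and $\liminf_{u\to\infty}\phi(u)/\log u>6$.

Set $\Phi(h)=\sum_i\phi(h_i)$ for $h\in\mathbb R^n$. The two monotonicity conditions imply that $\sqrt\phi$ is subadditive and that

$$\phi(u)\le u^2,\qquad \phi(bu)\le b^2\phi(u)\quad(b\ge1),\qquad \Phi(h)\ge\phi(\|h\|). \tag{3}$$

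Let $\mathcal N_\phi$ be the set of laws of vectors $\varepsilon$ with independent centered coordinates such that

$$P(|\varepsilon_i|\ge u)\le 2e^{-\phi(u)}\qquad\text{for all }u\ge0.$$

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\phi$. The next assumption is used only where it is mentioned.

**RT regular tail**

There is $b>1$ such that $\phi(bu)\ge2\phi(u)$ for all $u$.

**Example 1.1.** *For $0<\alpha\le2$, the function $\phi_\alpha(u)=\min(u^2,|u|^\alpha)$ satisfies **TF** and **RT**. After scaling, the errors of [20] belong to $\mathcal N_{\phi_1}$. Polynomial tails of index $q>6$ correspond to $\min(u^2,q\log(e+|u|))$, which satisfies **TF** only.*

We now describe the right-hand side of an oracle inequality.

**RB risk bound**

The function $r:X\to(0,\infty]$ is finite at $0$. Each nonempty set $K_v=\{x:r(x)\le v\}$ is convex and contains $0$. For each such set there is a linear map $R:\mathbb R^n\to X$ with

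$$\sup_{x\in K_v}\|x-RAx\|^2\le v,\qquad \mathrm{Tr}(R^*R)\le v .$$

**Example 1.2.** *Let $R_0,\dots,R_d$ be linear maps such that $\|x-R_kAx\|$ is nonincreasing in $k$ for every $x$. Let $\mathrm{pen}(k)\ge \mathrm{Tr}(R_k^*R_k)$ be positive and nondecreasing. Then*

$$r(x)=\min_k\max\{\|x-R_kAx\|^2,\mathrm{pen}(k)\} \tag{4}$$

*satisfies **RB**: use the last index $k$ with $\mathrm{pen}(k)\le v$. This function is within a factor $2$ of the minimum in (2). The example covers Tikhonov regularization, Landweber iteration, spectral cut-off and projection on nested spaces $A^*Y_k$. Prior knowledge that $x_0$ lies in a convex set containing $0$ is expressed by putting $r=\infty$ outside that set.*

## 2. The best constant in an oracle inequality

The quantity to be computed is

$$C^*(r)=\inf_{\hat x}\ \sup_{x}\ \sup_{\mathcal N_\phi}\ \frac{\mathbb E_x\|\hat x-x\|^2}{r(x)} .$$

We compare it with the deterministic quantity

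$$\Gamma_\kappa(r)=\sup_{x,x'}\ \frac{\|x-x'\|^2}{r(x)+r(x')\exp\{\kappa\,\Phi(A(x-x'))\}} .$$

The suprema run over points where $r$ is finite.

**Theorem 2.1.** *Assume **TF** and **RB**. There are constants $0<\kappa_0\le1\le\kappa_1$, depending only on $\phi$, such that*

$$\tfrac12\,\Gamma_{\kappa_1}(r)\le C^*(r)\le C\,(1+\Gamma_{\kappa_0}(r)). \tag{5}$$

*If **RT** also holds, then*

$$c\,\Gamma_1(r)\le C^*(r)\le C\,(1+\Gamma_1(r)). \tag{6}$$

*The lower bounds already hold for i.i.d. errors with one known density.*

No constant depends on $n$, on the operator or on the design. Under **RT**, an oracle inequality can therefore fail only if two signals already contradict it. The estimator in the upper bound uses $\phi$ but not the law of the errors. It comes from a minimax argument, and we do not give an algorithm for it.

*Proof. Lower bound.* Take the density of Lemma 4.2, and suppose that $\hat x$ has risk at most $Mr$. The Cauchy–Schwarz inequality, used as in [3], gives

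$$\|x-x'\|\le \mathbb E_x\|\hat x-x\|+\mathbb E_x\|\hat x-x'\|\le\sqrt{Mr(x)}+\sqrt{Mr(x')e^{\kappa_1\Phi(A(x-x'))}} .$$

Hence $\Gamma_{\kappa_1}\le2M$.

*Reduction to finite priors.* Let $C_0\ge1$ be the constant of Lemma 4.1. Put $\kappa_0=1/(8C_0)$ and $G=1+\Gamma_{\kappa_0}(r)$, which we may assume finite. Let $v_l=2^lr(0)$, and let $l(x)$ be the least integer $l\ge0$ with $r(x)\le v_l$. Then $v_{l(x)}\le2r(x)$.

Add independent $N(0,1/2)$ variables to the data, and call the result $y$. Write $\theta$ for a pair made of a signal $x$ and a law in $\mathcal N_\phi$. Under $\theta$, the vector $y$ has a positive density $p_\theta$. The coordinates of $(y-Ax)/2$ are independent and centered, with tails at most $4e^{-\phi}$.

Put $\rho_\theta(\hat x)=\mathbb E_\theta\|\hat x-x\|^2/v_{l(x)}$. It suffices to find, for each finitely supported prior $\pi$, a bounded estimator with

$$\sum_\theta\pi_\theta\,\rho_\theta(\hat x)\le CG. \tag{7}$$

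Indeed, the functions $\rho_\theta$ are convex. By the separation theorem, (7) then implies that any finitely many of the sets $\{\hat x:\rho_\theta(\hat x)\le 2CG\}$ have a common point. Fix $\theta_0$ and intersect these sets with $L^2(p_{\theta_0};X)$. They are convex, they are closed by Fatou's lemma, and the one indexed by $\theta_0$ is bounded. By weak compactness they all have a common point, which proves (5).

*Two signals explaining the same data.* Put $\mu_\theta=\pi_\theta/v_{l(x)}$ and define the finite measure

$$Q(\theta,\theta',dy)=\frac{\mu_\theta p_\theta(y)\,\mu_{\theta'}p_{\theta'}(y)}{\sum_{\vartheta}\mu_{\vartheta}p_{\vartheta}(y)}\,dy .$$

The marginals of $(\theta,y)$ and of $(\theta',y)$ both equal $\mu_\theta p_\theta(y)\,dy$. Let $\hat x(y)$ be the average of the signals $x$ with weights proportional to $\mu_\theta p_\theta(y)$. The left side of (7) is then

$$\tfrac12\int\|x-x'\|^2dQ\le\int_{l(x)\ge l(x')}\|x-x'\|^2dQ. \tag{8}$$

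Set $\zeta=(y-Ax)/2$ and $\zeta'=(y-Ax')/2$, so that $A(x-x')=2(\zeta'-\zeta)$. Let $D=8C_0+10$. For integers $l\ge l'\ge0$ and $j\ge0$, consider the event

$$E_{l,l',j}=\{l(x)=l,\ l(x')=l',\ \|x-x'\|^2>DG2^jv_l\}.$$

Let $\pi(l)$ be the prior mass of $\{l(x)=l\}$, and put $N=(\pi(l)+\pi(l'))/v_{l'}$. We claim that

$$Q(E_{l,l',j})\le e\,N\,4^{-(j+l-l')}. \tag{9}$$

Suppose that the event has positive mass $Ne^{-t}$. By the form of the marginals, the restriction of $Q/N$ to this event satisfies the hypothesis of Lemma 4.1. Let $\nu$ be the probability given by the lemma, and let $\bar x,\bar x'$ be the means of $x,x'$ under $\nu$. By convexity, $\bar x\in K_{v_l}$ and $\bar x'\in K_{v_{l'}}$. By the lemma and (3),

$$\kappa_0\Phi(A(\bar x-\bar x'))\le(1+t)/2 .$$

Let $R$ be the linear map attached to $K_{v_l}$. Both $x$ and $x'$ lie in this set $\nu$-almost surely, so

$$\|x-x'-2R(\zeta'-\zeta)\|^2\le4v_l.$$

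The covariance bound of the lemma now gives

$$\mathbb E_\nu\|x-x'-(\bar x-\bar x')\|^2\le 8v_l+8C_0\mathrm{Tr}(R^*R)\le(D-2)v_l .$$

Hence $\|\bar x-\bar x'\|^2\ge (DG2^j-D+2)v_l\ge 2G2^jv_l$. On the other hand, the definition of $\Gamma_{\kappa_0}$ gives

$$\|\bar x-\bar x'\|^2\le G\,(v_l+v_{l'}e^{(1+t)/2}).$$

Thus $e^{(1+t)/2}\ge2^{j+l-l'}$, which is (9).

Since $\int v_{l(x)}dQ=1$, the right side of (8) is at most

$$DG+\sum_{l\ge l'}\sum_{j\ge0}DG2^{j+1}v_l\,Q(E_{l,l',j})\le DG\Big(1+2e\sum_{l\ge l'}\sum_{j\ge0}\frac{\pi(l)+\pi(l')}{2^{j+l-l'}}\Big)\le(1+16e)DG.$$

This proves (7).

*Regular tails.* Let $\kappa<\kappa'$. Iterating **RT** gives $b\ge1$ such that $\kappa'\phi(u/b)\le\kappa\phi(u)$ for all $u$. By **RB**, $r(x/b)\le r(x)$. Replacing $(x,x')$ by $(x/b,x'/b)$ shows that $\Gamma_\kappa\le b^2\Gamma_{\kappa'}$. So (6) follows from (5). □

**Remark 2.1.** The same proof applies when the target is $Bx_0$, for a linear map $B$ into a separable Hilbert space. One replaces $x-RAx$ by $Bx-RAx$ in **RB**, and $\|x-x'\|$ by $\|B(x-x')\|$ in $\Gamma_\kappa$. This includes prediction and pointwise estimation.

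## 3. Applications to spectral regularization

Let $A\psi_j=\lambda_jf_j$, $1\le j\le d$, be the first $d$ terms of the singular value decomposition of $A$, with $\lambda_1\ge\dots\ge\lambda_d>0$. Put

$$w_j=\lambda_j^{-2},\qquad V_k=\sum_{j\le k}w_j,\qquad R_k\mathbf y=\sum_{j\le k}\lambda_j^{-1}\langle\mathbf y,f_j\rangle\psi_j,\qquad R_0=0 .$$

Thus $V_k$ is the trace and $w_k$ the spectral radius of $R_k^*R_k$. Throughout this section $r$ is given by (4), with a positive nondecreasing penalty $\mathrm{pen}(k)\ge V_k$. The *sequence model* is the case where the $f_j$ are the coordinate vectors $\mathbf e_j$.

Consider any filter $1\ge g_1\ge\dots\ge g_d\ge0$, such as Tikhonov's. When the errors have equal variances, its risk is at least one quarter of the risk of the cut-off at the last index with $g_k\ge1/2$. Mimicking the best cut-off therefore also mimics the best such filter.

### 3.1. Penalties adapted to the design

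Let $L_k=\log(ew_k/w_1)$. Let $s_k$ be the least number of coordinates that carry at least $3/4$ of the squared norm of some nonzero vector in $\mathrm{span}(f_1,\dots,f_k)$. The sequence $s_k$ is nonincreasing.

**Proposition 3.1.** *Take $\mathrm{pen}(0)=w_1$.*

*(a) If $\phi=\phi_\alpha$, then $C^*(r)\le C$ for the penalty*

$$\mathrm{pen}(k)=V_k+w_kL_k\,(1+L_k/s_k)^{2/\alpha-1}. \tag{10}$$

*(b) Suppose that $\phi=\phi_\alpha$ and that the $f_j$ are normalized indicators of disjoint sets of $m$ design points. Then every penalty is at least $c/(1+C^*(r))$ times the right side of (10).*

*(c) For any $\phi$ satisfying **TF** there is a constant $D$ with the following property. If $s_d\ge DL_d$, then $C^*(r)\le C$ for the Gaussian penalty $V_k+w_kL_k$.*

*Proof.* For (a) and (c) we bound $\Gamma_{\kappa_0}$. Let $\Delta=\|x-x'\|^2$ and $v=\max(r(x),r(x'))$. Let $k$ be the last index with $\mathrm{pen}(k)\le v$. We may assume that $\Delta\ge Mv$, for a constant $M\ge68$ to be chosen. Since $r(x')\ge w_1$, it is enough to prove that $h=A(x-x')$ satisfies $\kappa_0\Phi(h)\ge\log(\Delta/w_1)$.

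The part of $x-x'$ orthogonal to $\psi_1,\dots,\psi_k$ has squared norm at most $4\Delta/M$. In particular $k\ge1$. Let $h_0$ be the projection of $h$ on $\mathrm{span}(f_1,\dots,f_k)$, and put $z=\Delta/w_k$. Then

$$\|h_0\|^2\ge(1-4/M)z\ge z/2,\qquad \|h-h_0\|^2\le4z/M\le\|h_0\|^2/16 .$$

Put $u=\|h_0\|/\sqrt{s_k}$. If at least $s_k$ coordinates of $h$ exceed $u$ in modulus, then $\Phi(h)\ge s_k\phi(u)$. Otherwise, by the definition of $s_k$, the remaining coordinates have norm at least $\|h_0\|/2-\|h_0\|/4$. On these coordinates $\phi(h_i)\ge h_i^2\phi(u)/u^2$. In both cases

$$32\,\Phi(h)\ge s_k\,\phi\big(\sqrt{z/s_k}\big)=:H.$$

As $\log(\Delta/w_1)\le L_k+\log z$, we need $H\ge(64/\kappa_0)\max(L_k,\log z)$.

In case (a) we have $H=\min(z,s_k^{1-\alpha/2}z^{\alpha/2})$ and $z\ge ML_k(1+L_k/s_k)^{2/\alpha-1}$. Hence $H\ge M^{\alpha/2}L_k$ and $H\ge z^{\alpha/2}$. This suffices for large $M$.

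In case (c), **TF** gives $\phi(u)\ge c\log(1+u^2)$, and $s\log(1+z/s)$ increases with $s$. Take $D\ge2$ and $M\ge D^2$, so that $z\ge D^2L_k$. The choice $s=DL_k$ gives $H\ge cDL_k$. The choice $s=D$ gives $H\ge\frac12cD\log z$. This suffices for large $D$.

For (b), note that $s_k=\lceil3m/4\rceil$. Take $x'=0$ and $x=\sqrt{w_kz}\,\psi_k$, with $z=L_k\max(1,L_k/m)^{2/\alpha-1}$. Then $\Phi(Ax)=m\phi_\alpha(\sqrt{z/m})\le L_k$, and so

$$\Gamma_1(r)\ge\frac{w_kz}{\mathrm{pen}(k)+ew_k}\ge\frac{w_kz}{4\,\mathrm{pen}(k)} .$$

Now apply (6), together with $\mathrm{pen}(k)\ge V_k$. □

For subexponential errors, (10) reads $V_k+w_k(L_k+L_k^2/s_k)$. The squared logarithm produced by the Kraft sum of [20] is thus necessary in the sequence model.

For instance, let $w_j=\exp(j^\beta)$ with $0<\beta<1$. Then $V_k\asymp k^{1-\beta}w_k$ and $L_k=k^\beta$. In the sequence model, the penalty $V_k$ is attainable with a constant independent of $d$ if and only if

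$$\beta\le\frac{\alpha}{2+\alpha}.$$

The threshold is $1/2$ for Gaussian tails and $1/3$ for exponential tails.

On the other hand, suppose that $|f_j(i)|\le Cn^{-1/2}$, as for the bounded bases considered in [20]. Then $s_d\ge cn/d$. By (c), the Gaussian penalty is attainable even under polynomial tails, as soon as $dL_d\le cn$.

**Remark 3.1.** The leverages do not determine $s_d$. Let $n=2d$ and $f_j=(\mathbf e_j,O\mathbf e_j)/\sqrt2$, with $O$ orthogonal. The projection on the span of the $f_j$ has all its diagonal entries equal to $1/2$. For $O=I$ we have $s_d=2$. For a normalized Hadamard matrix, Gershgorin's theorem gives $s_d\ge\sqrt d/2$.

### 3.2. Penalties valid for every design

For polynomial tails, the two bounds in (5) need not have the same order. An exact answer is still available if we ask for a penalty that works on all designs. Let $\eta\ge0$ satisfy $P(\eta\ge u)=e^{-\phi(u)}$. Define the Kraft sum and the associated constant by

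$$\Sigma(M)=\sum_{j=1}^d\mathbb E\big(w_j\eta^2-M\,\mathrm{pen}(j)\big)_+,\qquad K=\min\{M\ge1:\Sigma(M)\le M\,\mathrm{pen}(0)\}.$$

**Theorem 3.2.** *Assume **TF**. Then $C^*(r)\le CK$, whatever the singular vectors. In the sequence model, $K\le C(1+C^*(r))$, and this already holds for i.i.d. errors with one known density.*

*Proof.* We use a blockwise rule, in the spirit of [8]. For $l\ge0$ put $v_l=2^{l+1}\mathrm{pen}(0)$ and

$$I_l=\{1\le j\le d:\ v_l/2\le\mathrm{pen}(j)<v_l\},\qquad B_l\mathbf y=\sum_{j\in I_l}\lambda_j^{-1}\langle\mathbf y,f_j\rangle\psi_j .$$

Then $\mathrm{Tr}(B_l^*B_l)\le v_l$. Let $\tau_l^2=C_1Kv_l$, with $C_1$ from Lemma 4.3, and set

$$\hat x=\sum_lB_l\mathbf y\ \mathbf 1\{\|B_l\mathbf y\|>2\tau_l\}.$$

If $\|B_l\varepsilon\|\le\tau_l$, the error on block $l$ has norm at most $3\min(\|B_lAx\|,\tau_l)$. Otherwise it has norm at most $3\|B_l\varepsilon\|$.

Fix $k$. The sum of $\tau_l^2$ over the blocks that meet $\{1,\dots,k\}$ is at most $4C_1K\,\mathrm{pen}(k)$. Therefore

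$$\mathbb E\|\hat x-x\|^2\le9\|x-R_kAx\|^2+36\,C_1K\,\mathrm{pen}(k)+9\sum_l\mathbb E\big[\|B_l\varepsilon\|^2;\|B_l\varepsilon\|>\tau_l\big].$$

By Lemma 4.3 with $V=Kv_l$, the last sum is at most $C_1\Sigma(K)\le C_1K\,\mathrm{pen}(0)$. This proves the upper bound.

For the converse, let the errors be independent copies of $U\eta$, where $U$ is uniform on $[-1,1]$ and independent of $\eta$. Their law is in $\mathcal N_\phi$, and their density is symmetric and unimodal. Suppose that an estimator has risk at most $Mr$, with $M\ge1$.

The vectors $z_j=\psi_j/\lambda_j$ satisfy $Az_j=\mathbf e_j$ and $r(uz_j)\le\mathrm{pen}(j)$ for all real $u$. Lemma 4.4, with $\pi_j=M\,\mathrm{pen}(j)$, gives

$$\sum_{j\le d}\mathbb E\big(w_j\varepsilon_1^2-CM\,\mathrm{pen}(j)\big)_+\le CM\,\mathrm{pen}(0). \tag{11}$$

Since $P(|U|\ge1/2)=1/2$, the left side is at least $\Sigma(4CM)/8$. Hence $K\le8CM$. □

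Lemma 4.4 also gives a lower bound on an arbitrary design. Let the errors be i.i.d. with a symmetric unimodal density. Suppose that $\hat x$ depends on $\mathbf y$ only through $R_d\mathbf y$ and has risk at most $Mr$, with $M\geq 1$. Put $z_i=R_d\mathbf e_i$. Then $R_dAz_i=R_d\mathbf e_i$, $r(uz_i)\le\mathrm{pen}(d)$ and $\sum_i\|z_i\|^2=V_d$. The lemma yields

$$\mathbb E\big(V_d\,\varepsilon_1^2-CMn\,\mathrm{pen}(d)\big)_+\le CM\,\mathrm{pen}(0), \tag{12}$$

where $C$ depends only on the density.

**Corollary 3.3.** *Let $p\ge0$, and suppose that $w_j/w_1$ lies between two fixed positive multiples of $j^{2p}$. Take $\mathrm{pen}(0)=w_1$ and $\mathrm{pen}(k)=V_k$. Let the errors be i.i.d. with a fixed centered law $F$, and let $C_F^*$ be the best constant for this single law.*

*(i) If $\mathbb E|\varepsilon_1|^{4p+4}<\infty$, then $C^*_F$ is bounded uniformly in $n$, $d$ and the singular vectors.*

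*Suppose now that $F$ has a symmetric unimodal density.*

*(ii) If $C^*_F$ stays bounded as $d\to\infty$ in the sequence model, then $\mathbb E|\varepsilon_1|^{4p+4}<\infty$.*

*(iii) If $C^*_F$ stays bounded along some sequence of designs with $d=n=1,2,\dots$, then $P(|\varepsilon_1|>u)=O(u^{-4p-4})$.*

*Proof.* Constants may now depend on $F$, on $p$ and on the two multiples. We have $cjw_j\le V_j\le jw_j$.

For (i), define $\eta$ by $P(\eta\ge u)=\max\{P(|\varepsilon_1|\ge u),(1+u)^{-4p-5}\}$. The second case of Lemma 4.3 applies, so the proof of Theorem 3.2 gives $C_F^*\le CK$. Moreover,

$$\Sigma(1)\le\mathbb E\sum_{j\le\min(d,\,\eta^2/c)}w_j\eta^2\le Cw_1\mathbb E\eta^{4p+4},$$

so $K$ is bounded.

For (ii), use (11), which holds for any symmetric unimodal density. The terms with $j\le\varepsilon_1^2/(2CM)$ are at least $w_j\varepsilon_1^2/2$. Divide by $w_1$, let $d\to\infty$ and apply monotone convergence.

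For (iii), the map $R_n$ is injective, so (12) applies to every estimator. It gives $P(\varepsilon_1^2>2CMn)\le w_1/(nV_n)\le C'n^{-2p-2}$. □

For numerical differentiation, $p=1$ and the critical number of moments is eight.

**Remark 3.2.** Assumption **RT** cannot be removed from (6). In the setting of Corollary 3.3, take the sequence model and polynomial tails of index $q>6$ with $4p+2\le q\le4p+4$. In the notation of the proof of Proposition 3.1, we have $z\ge ck$, so $\Delta/w_1\le Cz^{2p+1}$. By (3), $e^{\Phi(h)}\ge cz^{q/2}$. Thus $\Gamma_1$ is bounded in $d$. However, $C^*(r)$ is unbounded, by (ii) applied to the law of $U\eta$.

**Remark 3.3.** Under heavy tails it can be very costly to begin by projecting the data. Let $w_j=e^j$, $|f_j(i)|\le Cn^{-1/2}$ and $d=\lfloor c\sqrt n\rfloor$, and take Student errors with $q>6$ degrees of freedom. Proposition 3.1(c) attains the Gaussian penalty with a bounded constant. By (12), any estimator that sees only $R_d\mathbf y$ needs a constant $M\ge c\,e^{2d/q}/(nd)$ for the same penalty.

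## 4. Appendix

This section proves the four lemmas used above.

Call a real random variable *admissible* if it is centered and its tail is at most $4e^{-\phi}$. By **TF**, admissible variables have variance at most a constant $\sigma_0^2$. Call a measure on $\mathbb R^n$ *dominated* if it is bounded above by a convex combination of laws of vectors with independent admissible coordinates.

The first lemma is the main tool. Any event of mass $e^{-t}$ can be reweighted so that the noise has bounded covariance around a mean whose cost $\Phi$ is of order at most $1+t$. This can be done for two arbitrarily coupled noise vectors at once. The idea of fixing coordinates until the others are well spread is borrowed from density increment arguments [1, 14]. Trading entropy for a small covariance appears in [11].

**Lemma 4.1.** *Assume **TF**. Let $Q$ be a measure of total mass $e^{-t}$. Let $\zeta,\zeta'$ be measurable maps into $\mathbb R^n$ under which the images of $Q$ are dominated. Then there is a probability $\nu\ll Q$ such that*

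$$\Phi\big(\mathbb E_\nu(\zeta-\zeta')\big)\le C_0(1+t),\qquad \mathrm{Cov}_\nu(\zeta-\zeta')\preceq C_0I,$$

*where $C_0$ depends only on $\phi$.*

*Proof.* By **TF** there is $a\in(0,1/2)$ with $\sum_{m\ge1}m^2e^{-a\phi(m)}<\infty$. Let $c_0=(1-2a)/2$, and choose an integer $m_0\ge1$ with $e^{c_0\phi(m_0)}\ge4e$. For integers $|m|\ge m_0$, let $U_m=[m,m+1)$ if $m>0$ and $U_m=(m-1,m]$ if $m<0$. Put

$$B=m_0^2+\sum_{|m|\ge m_0}(|m|+1)^2e^{-a\phi(m)},\qquad M=\max(B,\sigma_0^2+1).$$

Fix $s_0>0$, to be chosen below. We use two kinds of weight functions $g$, each with a cost $\gamma(g)$.

A *tilt* has parameters $v\in\mathbb R$ and $s\ge s_0$. With $z=v^2/s$, it is given by

$$g(u)=\exp(vu-su^2-Mse^z),\qquad\gamma(g)=se^z .$$

A *pin* has parameters $v\in\mathbb R$ and $|m|\ge m_0$. It is given by

$$g(u)=\exp\{a\phi(m)+v(u-m)-v^2\}\,\mathbf 1_{U_m}(u),\qquad\gamma(g)=c_0\phi(m)+v^2 .$$

For every weight $g$ and every admissible $\xi$,

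$$\mathbb E\,g(\xi)^2\le e^{-\gamma(g)}. \tag{13}$$

For a pin, the left side is at most $4\exp\{-2c_0\phi(m)+2|v|-2v^2\}$, and (13) follows from $2|v|\le1+v^2$. For a tilt, consider

$$F(u)=e^{2vu-2su^2}=e^{z/2}e^{-2s(u-v/(2s))^2}.$$

This function satisfies $F''\le3se^z$. Since $\xi$ is centered, $\mathbb EF(\xi)\le1+\frac32\sigma_0^2se^z$, and (13) follows from the choice of $M$.

*Choice of $\nu$.* Write $\zeta_{n+i}=\zeta_i'$. For weights $g_1,\dots,g_{2n}$, let

$$Z=\int\prod_{i=1}^{2n}g_i(\zeta_i)\,dQ .$$

Apply the Cauchy–Schwarz inequality to the two halves of the product. By domination and (13), $Z\le\exp\{-\frac12\sum_i\gamma(g_i)\}$.

If every $g_i$ is the tilt with parameters $(0,s_0)$, then $Z\to e^{-t}$ as $s_0\to0$. Choose $s_0$ so that this value is at least $e^{-1-t}$. Any choice of weights with $Z\ge e^{-1-t}$ satisfies

$$\sum_i\gamma(g_i)\le2(1+t). \tag{14}$$

This confines the parameters to a compact set, so $Z$ attains its maximum. At a maximizer, define

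$$d\nu=Z^{-1}\prod_ig_i(\zeta_i)\,dQ.$$

The weights and their derivatives in $v$ and $s$ are bounded in $u$, locally uniformly in the parameters. We may therefore differentiate $\log Z$ under the integral.

*Means.* Suppose that $g_i$ is a tilt, so that $0<g_i\le e^{z/4}$. Replacing it by the pin with parameters $v=0$ and $m$ cannot increase $Z$. Hence

$$\nu(\zeta_i\in U_m)\le e^{z/4}e^{-a\phi(m)},$$

and so $\mathbb E_\nu\zeta_i^2\le Be^{z/4}$. Increasing $s$ cannot increase $Z$ either, which gives

$$Me^z(z-1)\le\mathbb E_\nu\zeta_i^2\le Be^{z/4}.$$

Thus $z\le2$. Stationarity in $v$ gives $\mathbb E_\nu\zeta_i=2Mve^z$. Therefore

$$\phi(\mathbb E_\nu\zeta_i)\le4M^2sze^{2z}\le C\gamma(g_i).$$

If $g_i$ is a pin, then $|\mathbb E_\nu\zeta_i|\le2|m|$, and again $\phi(\mathbb E_\nu\zeta_i)\le4\phi(m)\le C\gamma(g_i)$. The first assertion follows from (14) and the inequality $\phi(u-u')\le2\phi(u)+2\phi(u')$.

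*Covariance.* The Hessian of $\log Z$ in the variables $v_1,\dots,v_{2n}$ is

$$\mathrm{Cov}_\nu(\zeta_1,\dots,\zeta_{2n})-\mathrm{diag}(D_i).$$

Here $D_i=2$ for a pin, and $D_i=2Me^z(1+2z)\le10e^2M$ for a tilt. This Hessian is negative semidefinite at the maximum, which proves the second assertion. □

The next lemma supplies the density for the lower bound in Theorem 2.1.

**Lemma 4.2.** *Assume **TF**. There are a positive density $f$, whose products belong to $\mathcal N_\phi$, and a constant $\kappa_1\geq 1$ such that, for all real $h$,*

$$\int\frac{f(u-h)^2}{f(u)}\,du\le e^{\kappa_1\phi(h)}.$$

*Proof.* Let $\xi$ have density $f$ proportional to $e^{-\beta\phi}$. As $\beta\to\infty$ we have $\int e^{-\beta\phi}\sim\sqrt{\pi/\beta}$. We can therefore fix $\beta$ so that $\mathbb Ee^{\phi(\xi)}\le2$. The tail bound follows from Markov's inequality.

Let $Y=\beta(\phi(\xi+h)-\phi(\xi))$. The integral equals $\mathbb Ee^Y$, and $\mathbb Ee^{-Y}=1$. So the integral equals $1+2\mathbb E(\cosh Y-1)$, which is at most $1+\mathbb E[Y^2e^{|Y|}]$. Subadditivity of $\sqrt\phi$ gives

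$$|Y|\le\beta\big(2\sqrt{\phi(\xi)\phi(h)}+\phi(h)\big)\le\tfrac12\phi(\xi)+C\phi(h).$$

Use the first bound for $Y^2$ and the second for $e^{|Y|}$. The integral is then at most $1+C\phi(h)(1+\phi(h))e^{C\phi(h)}\le e^{\kappa_1\phi(h)}$. □

The third lemma is an inequality of Fuk–Nagaev type; compare [10].

**Lemma 4.3.** *Let the $\varepsilon_i$ be independent and centered, with $P(|\varepsilon_i|\ge u)\le2P(\eta\ge u)$ for a variable $\eta\geq 0$. Assume one of the following:*

- *$P(\eta\ge u)=e^{-\phi(u)}$, where $\phi$ satisfies **TF**;*
- *$\mathbb E\eta^4<\infty$, and $P(\eta\ge u)\ge(1+u)^{-q}$ for some $q$ and all $u\geq 0$.*

*Let $R$ be linear, let $w_j$ be the eigenvalues of $W=R^*R$, and let $V\ge\mathrm{Tr}\,W$. Then*

$$\mathbb E\big[\|R\varepsilon\|^2;\ \|R\varepsilon\|^2>C_1V\big]\le C_1\sum_j\mathbb E(w_j\eta^2-V)_+,$$

*where $C_1$ depends only on the law of $\eta$.*

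*Proof.* Let $\zeta=(\varepsilon-\tilde\varepsilon)/2$, where $\tilde\varepsilon$ is an independent copy of $\varepsilon$. Put $S=\|R\zeta\|$ and $\rho^2=\max_jw_j$. By Jensen's inequality, the left side is at most $2\mathbb E(4S^2-C_1V/2)_+$.

We first show that

$$P(S>u)\le C\,P(\rho\eta\ge u)^c\qquad\text{whenever } u^2\ge CV. \tag{15}$$

In the first case, apply Lemma 4.1 with $\zeta'=0$ to the restriction of $P$ to $\{S>u\}$, of mass $e^{-t}$. It gives

$$u^2\le\mathbb E_\nu S^2\le\rho^2\|\mathbb E_\nu\zeta\|^2+C_0V.$$

For $u^2\ge2C_0V$, (3) then yields $\phi(u/\rho)\le2C_0(1+t)$, which is (15). In the second case, $\mathbb ES^2\le CV$ and $\mathrm{Var}(S^2)\le C\,\mathrm{Tr}\,W^2\le C\rho^2V$. Chebyshev's inequality gives $P(S>u)\le C\rho^2/u^2$ for $u^2\geq CV$, which implies (15) with $c=2/q$.

For sums of independent symmetric vectors, the Hoffmann-Jørgensen inequality [18, Proposition 6.7] states that

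$$P(S>3u)\le4P(S>u)^2+P\big(\max_iW_{ii}\zeta_i^2>u^2\big).$$

Iterate it $k$ times, where $2^kc\ge1$, and insert (15). For $u^2\ge CV$ we obtain

$$P(S>3^ku)\le C'\Big\{P(\rho^2\eta^2\ge u^2)+\sum_iP(W_{ii}\eta^2\ge u^2)\Big\}.$$

Put $\omega(w)=\mathbb E(w\eta^2-V)_+$. Integration with respect to $u^2$ gives

$$\mathbb E(9^{-k}S^2-CV)_+\le C'\Big\{\omega(\rho^2)+\sum_i\omega(W_{ii})\Big\}.$$

The diagonal of $W$ is the image of its eigenvalues under a doubly stochastic matrix, and $\omega$ is convex. Hence $\sum_i\omega(W_{ii})\le\sum_j\omega(w_j)$, which completes the proof. □

The last lemma shows that the costs of outliers at different design points add up.

**Lemma 4.4.** *Let the $\varepsilon_i$ be i.i.d. with an even density $f$ that is nonincreasing on $(0,\infty)$. For $i$ in a set $I\subset\{1,\dots,n\}$, let $z_i\in X$ and $\pi_i\ge\max(\pi_0,\|z_i\|^2)$. Suppose that*

$$\mathbb E\|\hat x(\varepsilon)\|^2\le\pi_0,\qquad \mathbb E\|\hat x(u\mathbf e_i+\varepsilon)-uz_i\|^2\le\pi_i\quad(u\in\mathbb R,\ i\in I).$$

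*Then $\sum_{i\in I}\mathbb E(\|z_i\|^2\varepsilon_1^2-C\pi_i)_+\le C\pi_0$, where $C$ depends only on $f$.*

*Proof.* Let $m=\mathbb E\hat x(\varepsilon)$. Let $m_i(s)$ be the mean of $\hat x$ when coordinate $i$ of the data is fixed at $s$ and the other coordinates are pure noise. The variables $m_i(\varepsilon_i)-m$ are projections of $\hat x(\varepsilon)$ on mutually orthogonal subspaces. Therefore

$$\|m\|^2+\sum_i\mathbb E\|m_i(\varepsilon_i)-m\|^2\le\pi_0. \tag{16}$$

By Jensen's inequality, $\int\|m_i(s)-uz_i\|^2f(s-u)\,ds\le\pi_i$. Fix $b>0$ with $f(b)>0$. For $k\ge1$ let $J_k=[(k-1)b,kb)$, and take $u=kb$. Since $f(s-u)\ge f(b)$ on $J_k$, the triangle inequality gives

$$\frac1b\int_{J_k}\|m_i(s)-m\|^2ds\ge\big(\tfrac13k^2b^2\|z_i\|^2-C\pi_i\big)_+ .$$

On $J_k$ we have $f\ge f(kb)\ge P(\varepsilon_1\in J_{k+1})/b$. On $J_{k+1}$ we have $\varepsilon_1\le2kb$. Summing over $k$ gives

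$$\mathbb E\|m_i(\varepsilon_i)-m\|^2\ge\mathbb E\big[(\tfrac1{12}\|z_i\|^2\varepsilon_1^2-C\pi_i)_+;\ \varepsilon_1\ge b\big].$$

We may take $C\ge b^2/12$, and then the positive part vanishes for $|\varepsilon_1|<b$. The result follows from the symmetry of $f$ and (16). □
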